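\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*)}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W_\kappa}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\title{Projected Heavy-Ball Methods with Momentum in $[0,1]$:\\ a Local Lower Bound under a Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A heavy-ball term can be inserted before the projection onto a nonconvex set without losing the stationarity guarantees of the projected gradient method. We study how much speed it can add, on a class of weighted rank-one approximation problems whose quadratic objective has Hessian spectrum in $[1,\kappa]$.

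For large $\kappa$ and $\eps\le1/100$, we construct a problem and starting points arbitrarily close to its unique minimizer from which reducing the optimality gap by the factor $\eps$ takes $\Omega(\kappa\log(1/\eps)/\log^2\kappa)$ iterations. The bound covers all nonnegative stepsizes and all momentum coefficients in $[0,1]$, even if chosen with full knowledge of the problem, provided that the iterates stay in the initial sublevel set or the stepsizes are at most $4/\kappa$.

An explicit schedule attains the bound locally on the whole class, including the factor $\log^2\kappa$. From the same starting points, momentum added after the projection needs only $O(\sqrt\kappa\log(1/\eps))$ iterations. Under further conditions, we also give lower bounds for momentum coefficients larger than one.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:prob}
\min_{x}\ f(x)\qquad\text{s.t. } x\in D,
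\end{equation}
where $f$ is smooth and $D$ is a closed, possibly nonconvex subset of a Euclidean space, with a computable projection $P_D$. The projected gradient method (PGM) with backtracking accumulates at Bouligand stationary points of~\eqref{eq:prob}, and at proximally stationary ones if $\nabla f$ is locally Lipschitz~\cite{OW}. Lapucci and Scuppa~\cite{LS} obtained these guarantees for their Geometric Gradient Method with Momentum (GGMM), whose iterates satisfy
\begin{equation}\label{eq:iter}
x_{k+1}\in P_D\big(x_k-\alpha_k\nabla f(x_k)+\beta_k(x_k-x_{k-1})\big),\qquad x_{-1}=x_0 .
\end{equation}
The same update underlies iPiano~\cite{iPiano}. In the experiments of~\cite{LS}, which include rank constraints, GGMM is often faster than PGM and than a variant of PANOC+~\cite{PANOC} that adds the momentum \emph{after} the projection. We ask whether some rule for $\alpha_k$ and $\beta_k$ can turn this observation into an accelerated rate, at least near a nondegenerate minimizer.

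Without constraints the answer is yes. Polyak's method~\cite{Polyak} lowers the local iteration count from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number, and this persists under a Polyak--{\L}ojasiewicz inequality~\cite{KW}. The known negative results in that setting are global and use nonquadratic functions. They concern constant coefficients on strongly convex functions~\cite{GTD,Hernanz}, or coefficients fixed in advance on convex functions~\cite{MZ}.

With nonconvex constraints, the closest work is that of Liang, Fadili and Peyr\'e~\cite{LFP}. They linearize inertial methods, including~\eqref{eq:iter}, along an active manifold, assuming that the coefficients converge and that the curvature term is positive semidefinite. For noiseless matrix completion, where the gradient vanishes at the solution and curvature plays no role, Vu and Raich~\cite{VR1,VR2} obtained accelerated local rates with momentum.

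We show that curvature of the opposite sign changes the answer. We use a class $\W$ of strongly convex quadratic problems on matrices of rank at most one. Each comes with a curve of starting points tending to its unique minimizer, and all statements concern points of this curve close enough to the minimizer. For large $\kappa$ and $\eps\le1/100$, we count the iterations needed to reduce the optimality gap by the factor $\eps$. The lower bounds assume that $f(x_k)\le f(x_0)$ for all $k$, as in GGMM, or that $\alpha_k\le4/\kappa$ for all $k$.

\begin{itemize}
\item If $0\le\beta_k\le1$, the best worst-case count for~\eqref{eq:iter} on $\W$ is
\[
\Theta\Big(\frac{\kappa}{\log^2\kappa}\,\log\frac1\eps\Big)
\]
(Theorems~\ref{th:lower} and~\ref{th:upper}). The hard problem, whose dimension depends on $\kappa$ and $\eps$, is fixed before the coefficients are chosen. Line searches, spectral stepsizes and adaptive restarts are therefore all covered.
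\item If $0\le\beta_k\le1+B\kappa\alpha_k$ for a fixed $B\ge1$, the exponent of $\kappa$ is still larger than $1/2$ (Theorem~\ref{th:B}). Under the monotone or average-type decrease test of GGMM with fixed parameters, $\Omega(\kappa)$ iterations are needed whatever $\beta_k\ge0$ is (Proposition~\ref{pr:avg}).
\item Momentum added after the projection needs $O(\sqrt\kappa\log(1/\eps))$ iterations on $\W$. So does~\eqref{eq:iter} if $\beta_k$ is unrestricted and no decrease test is imposed (Proposition~\ref{pr:sqrt}).
\end{itemize}

To our knowledge, this is the first local lower bound that rules out the $\sqrt\kappa$ rate for~\eqref{eq:iter} over arbitrary schedules with $\beta_k\in[0,1]$. The last item is a classical Chebyshev computation, included to show that the obstruction comes from the update and not from the difficulty of the problems.

Section~\ref{sec:prelim} collects the facts and terminology we use. Section~\ref{sec:class} introduces $\W$ and explains the obstruction. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}, with one construction deferred to Appendix~\ref{sec:app}. Section~\ref{sec:concl} concludes.

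\section{Preliminaries}\label{sec:prelim}

From now on $D$ is the set of real square matrices of rank at most one, with rows and columns indexed by $0,\dots,d$. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product and $\sigma_i$ for singular values. Logarithms are natural. By the Eckart--Young theorem, every $X\in P_D(Z)$ is the leading term of a singular value decomposition of $Z$. Hence
\begin{equation}\label{eq:EY}
\|X\|=\sigma_1(Z),\qquad (Z-X)X^\top=0,\qquad X^\top(Z-X)=0 .
\end{equation}

We refer to GGMM as stated in the first version of~\cite{LS}. (A later revision also allows a summable slack in the max-rule below, which we do not consider.) It backtracks from trial values $\alpha_{k0}>0$ and $\beta_{k0}\in[0,\beta_{\max}]$, shrinking the momentum at least as fast as the stepsize. Thus
\begin{equation}\label{eq:ratio}
0\le\beta_k\le\beta_{\max}\,\alpha_k/\alpha_{k0}\le\beta_{\max}.
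\end{equation}
It accepts a step when, for a fixed $c\in(0,1)$,
\begin{equation}\label{eq:test}
f(X_{k+1})\le\mu_k-\frac{c}{2\alpha_k}\|X_{k+1}-X_k\|^2 .
\end{equation}
Under the \emph{max-rule}, $\mu_k$ is the largest of a fixed number of recent objective values. Under the \emph{average-rule}, $\mu_0=f(X_0)$ and $\mu_{k+1}=(1-p)\mu_k+pf(X_{k+1})$ with $p\in(0,1]$; the choice $p=1$ is the monotone test. Both rules give $f(X_k)\le f(X_0)$ for all $k$.

\begin{definition}
Let $\Delta(X)=f(X)-\min_Df$. An \emph{$\eps$-run of length $k$} is a sequence $X_0,\dots,X_k\in D$ that satisfies~\eqref{eq:iter} for some $\alpha_i,\beta_i\ge0$ and has $\Delta(X_k)\le\eps\Delta(X_0)$. It is \emph{safeguarded} if $f(X_i)\le f(X_0)$ for all $i$, or if $\alpha_i\le4/\kappa$ for all $i$.
\end{definition}

Here $\kappa$ is the Lipschitz constant of $\nabla f$. The first alternative covers GGMM. The second covers methods without a line search, over the whole stepsize range in which the classical heavy-ball method is stable.

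\section{Projection onto a Curved Set can Amplify Momentum}\label{sec:class}

Our problems ask for a weighted rank-one approximation of a diagonal matrix.

\begin{definition}
Let $\kappa\ge8$. A problem in $\W$ is given by numbers $h_j\in[1,\kappa/2]$ and $u_j\in[0,\kappa/8]$, $j=1,\dots,d$, and a vector $v\in\R^d\setminus\{0\}$. Set $A_{0j}=A_{j0}=h_j+u_j$ for $j\ge1$, and let all other entries of $A$ equal $\kappa$. With $X^*=\diag(1,0,\dots,0)$ and $U=\diag(0,u_1,\dots,u_d)$, the objective is
\[
f(X)=\frac12\sum_{i,j}A_{ij}\big(X-X^*-U/\kappa\big)_{ij}^2 .
\]
The starting points are $X(t)=\binom{1}{tv}\binom{1}{tv}^{\!\top}$, $t>0$.
\end{definition}

All weights lie in $[1,\kappa]$, and $\nabla f(X^*+E)=-U+A\circ E$. We denote by $\bar E$ the matrix $E$ without its row and column of index $0$. The first lemma shows that $X^*$ is the unique minimizer on $D$, with global quadratic growth.

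\begin{lemma}\label{le:growth}
If $X=X^*+E\in D$, then $2\langle U,E\rangle\le\frac\kappa8\|E\|^2$ and
\begin{equation}\label{eq:growth}
f(X)-f(X^*)\ge\frac12\sum_{j\ge1}h_j(E_{0j}^2+E_{j0}^2)+\frac{7\kappa}{16}(E_{00}^2+\|\bar E\|^2)\ge\frac12\|E\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The $2\times2$ minors of $X$ vanish, so
\begin{equation}\label{eq:minor}
(1+E_{00})E_{ij}=E_{i0}E_{0j}\qquad(i,j\ge1).
\end{equation}
Since $\bar E$ has rank at most one, the Cauchy--Schwarz inequality gives $\sum_{j\ge1}|E_{jj}|\le\|\bar E\|$. Therefore
\[
2\langle U,E\rangle=2\sum_{j\ge1}u_j(E_{j0}E_{0j}-E_{00}E_{jj})\le\sum_{j\ge1}u_j(E_{0j}^2+E_{j0}^2)+\frac\kappa8(E_{00}^2+\|\bar E\|^2).
\]
Both claims follow, because $f(X)-f(X^*)=-\langle U,E\rangle+\frac12\langle A\circ E,E\rangle$.
\end{proof}

For $\xi\in\R^d$, let $\Psi(\xi)$ have entries $\xi_j$ in positions $(0,j)$ and $(j,0)$, and zeros elsewhere. By~\eqref{eq:minor}, if $X^*+tE_t\in D$ and $E_t\to\Psi(\xi)$ as $t\to0$, then
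\begin{equation}\label{eq:gap}
\Delta(X^*+tE_t)/t^2\to\textstyle\sum_jh_j\xi_j^2 .
\end{equation}
This applies to $X(t)$ with $\xi=v$.

Next we differentiate the projection. The formula is known (see, e.g.,~\cite{FL}), but we need it for varying stepsizes.

\begin{lemma}\label{le:proj}
Let $X^*+tE_t\in P_D(X^*+\alpha_tU+tR_t)$, where $\alpha_t\ge0$ and $t\downarrow0$ along a sequence.
\begin{enumerate}
\item If $\alpha_t\le4/\kappa$, then $\|E_t\|\le4\|R_t\|$.
\item If $(\alpha_t,R_t,E_t)\to(\alpha,R,E)$, then $\bar E=0$, $E_{00}=R_{00}$ and, for $j\ge1$,
\[
E_{j0}-\alpha u_jE_{0j}=R_{j0},\qquad E_{0j}-\alpha u_jE_{j0}=R_{0j}.
\]
\item If $\alpha_t=\alpha\le4/\kappa$ and $R_t\to\Psi(r)$, then $E_t\to\Psi(\xi)$ with $\xi_j=r_j/(1-\alpha u_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compare the projection with the feasible point $X^*$ and use Lemma~\ref{le:growth}:
\[
t^2\|E_t\|^2\le2\langle\alpha_tU+tR_t,tE_t\rangle\le\tfrac12t^2\|E_t\|^2+2t^2\|R_t\|\|E_t\|.
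\]
(b) Equation~\eqref{eq:minor} gives $\bar E=0$. Divide the second identity in~\eqref{eq:EY} by $t$ and pass to the limit. As $UX^*=0$, we get $\alpha UE^\top+(R-E)X^*=0$. Column $0$ gives the equations for $E_{00}$ and $E_{j0}$. The third identity gives the equation for $E_{0j}$ in the same way.

(c) The matrices $E_t$ are bounded by (a), and the system in (b) has a unique solution.
\end{proof}

Staying near $X^*$ forces short stepsizes, regardless of the momentum.

\begin{lemma}\label{le:step}
Suppose that at least three of the $u_j$ equal $\kappa/8$. Let $X_{i-1},X_i,X_{i+1}\in D$ satisfy~\eqref{eq:iter}, with $X_i$ and $X_{i+1}$ within distance $1/24$ of $X^*$. Then $\alpha_i\le13/\kappa$.
\end{lemma}

\begin{proof}
Let $Z$ be the matrix being projected. Then $Z+\alpha_i\nabla f(X_i)$ has rank at most two, so Weyl's inequality and~\eqref{eq:EY} give
\[
\alpha_i\sigma_3(\nabla f(X_i))\le\sigma_1(Z)=\|X_{i+1}\|\le25/24 .
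\]
Moreover, $\sigma_3(\nabla f(X_i))\ge\kappa/8-\kappa/24=\kappa/12$.
\end{proof}

Given coefficients with $\alpha_iu<1$, define polynomials $\phi_i=\phi_i(u;h)$, of degree at most $i$ in $h$, by $\phi_{-1}=\phi_0=1$ and
\begin{equation}\label{eq:rec}
(1-\alpha_iu)(\phi_{i+1}-\phi_i)=\beta_i(\phi_i-\phi_{i-1})-\alpha_ih\,\phi_i .
\end{equation}
They govern the nonlinear iteration in the following sense.

\begin{proposition}\label{pr:red}
Consider a problem in $\W$, and let sums run over the indices with $v_j\ne0$.
\begin{enumerate}
\item Fix $\alpha_i\in[0,4/\kappa]$ and $\beta_i\ge0$ for $i<k$. As $t\to0$, the iterates~\eqref{eq:iter} from $X(t)$ satisfy
\[
\frac{\Delta(X_k)}{\Delta(X_0)}\to\frac{\sum_jh_jv_j^2\phi_k(u_j;h_j)^2}{\sum_jh_jv_j^2}.
\]
\item Suppose that at least three of the $u_j$ equal $\kappa/8$, and that $u_j\le\kappa/32$ whenever $v_j\ne0$. Fix $N\ge1$ and $K\ge0$. Assume that for arbitrarily small $t$ there is a safeguarded $\eps$-run from $X(t)$ of length at most $N$ with $\beta_i\le1+K\alpha_i$ for all $i$. Then there are $k$ and coefficients with
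\begin{equation}\label{eq:coef}
k\le N,\qquad0\le\alpha_i\le13/\kappa,\qquad0\le\beta_i\le1+K\alpha_i\qquad(i<k),
\end{equation}
such that $\sum_jh_jv_j^2\phi_k(u_j;h_j)^2\le\eps\sum_jh_jv_j^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $X_i=X^*+tE^i$. The matrix projected at step $i$ is $X^*+\alpha_iU+tR^i$, where
\[
R^i=E^i-\alpha_iA\circ E^i+\beta_i(E^i-E^{i-1}).
\]
In (a), Lemma~\ref{le:proj}(c) and induction give $E^i\to\Psi\big((v_j\phi_i(u_j;h_j))_j\big)$, and~\eqref{eq:gap} concludes.

For (b), take a sequence $t\downarrow0$ along which the length $k$ and the type of safeguard are constant. If $f(X_i)\le f(X_0)$, the $E^i$ are bounded by~\eqref{eq:growth} and~\eqref{eq:gap}, and Lemma~\ref{le:step} applies for small $t$. If $\alpha_i\le4/\kappa$, then $\beta_i\le1+4K/\kappa$, and the $E^i$ are bounded by Lemma~\ref{le:proj}(a) and induction. In both cases we may assume that all $E^i,\alpha_i,\beta_i$ converge, and the limits satisfy~\eqref{eq:coef}.

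Add the two displayed equations of Lemma~\ref{le:proj}(b). The limits of $(E^i_{0j}+E^i_{j0})/2$ then obey~\eqref{eq:rec} with $(u,h)=(u_j,h_j)$ and initial values $v_j$. For $v_j\ne0$ we have $\alpha_iu_j<1/2$, so these limits equal $v_j\phi_i(u_j;h_j)$. By~\eqref{eq:growth}, $\liminf\Delta(X_k)/t^2\ge\sum_jh_jv_j^2\phi_k(u_j;h_j)^2$, while $\Delta(X_0)/t^2\to\sum_jh_jv_j^2$.
\end{proof}

We call $u$ the \emph{curvature} of the mode $(u,h)$. By~\eqref{eq:rec}, this mode sees the amplified momentum $\beta_i/(1-\alpha_iu)$. For constant coefficients the consequence is easy to read off.

\begin{example}\label{ex:const}
Let $u=\kappa/8$, $\alpha_i=\alpha\in(0,1/u)$ and $\beta_i=\beta\ge0$. The characteristic roots of a mode of curvature $u$ have product $\beta/(1-\alpha u)$. They lie in the open unit disc only if $1-\beta>\alpha u$.

Under this condition the flat mode $(0,1)$ is slow. Its characteristic polynomial $\chi$ satisfies $\chi(1-s)=s^2-(1-\beta+\alpha)s+\alpha$. If $\alpha\ge4/u^2$, then $\chi(1-2/u)\le0$. If $\alpha<4/u^2$, then $\chi(1)=\alpha$ places a root within $2/u$ of $1$. Either way, some root has modulus at least $1-16/\kappa$.
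\end{example}

A varying schedule is not bound by this argument. It may let the curved modes grow while it reduces the flat ones, and repair the damage later. We show next that each repair makes still more curved modes grow by a much larger factor.

\section{Lower Bounds for Arbitrary Schedules}\label{sec:lower}

Fix $N\ge1$, $K\ge0$ and coefficients satisfying~\eqref{eq:coef}. For $u\in[0,\kappa/32]$ and $\lambda\ge0$, define
\[
F(u,\lambda)=\log\phi_k(u;-\lambda),\qquad
\M(u)=\int_1^{\kappa/2}\phi_k(u;h)^2\,d\omega(h),\qquad d\omega=\frac{dh}{\pi h\sqrt{h-1}} .
\]
On $[1,\infty)$, $\omega$ is the image of the Cauchy distribution under $y\mapsto1+y^2$, so it has mass one. Throughout the section, $\eps\in(0,1/100]$ and
\[
S_0=\tfrac1{32}\log(1/\eps),\qquad\text{so that }S_0\ge8\eps .
\]

We start from a combinatorial formula, valid whenever all $\alpha_iu<1$. Give the integer interval $I=[i,l]$ the weight
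\[
w_u(I)=\alpha_i\,\beta_{i+1}\cdots\beta_l\prod_{r=i}^l(1-\alpha_ru)^{-1}.
\]
For any weights $w$, let $\mathcal Z_k(w)$ be the sum of $\prod_{I\in\mathcal I}w(I)$ over all families $\mathcal I$ of pairwise disjoint nonempty intervals in $\{0,\dots,k-1\}$. The empty family contributes $1$. Then, for every complex $\lambda$,
\begin{equation}\label{eq:exp}
\phi_k(u;-\lambda)=\mathcal Z_k(\lambda w_u).
\end{equation}
Indeed, unrolling~\eqref{eq:rec} gives $\phi_{l+1}=\phi_l+\lambda\sum_{i\le l}w_u([i,l])\phi_i$. The right side of~\eqref{eq:exp} obeys the same recursion, since either $l$ is uncovered or the last interval is some $[i,l]$.

\begin{lemma}\label{le:F}
\begin{enumerate}
\item $F$ is nonnegative and nondecreasing in both arguments. Also $F(u,4)\le4F(u,1)$, and $|\phi_k(u;\zeta)|\le e^{F(u,|\zeta|)}$ for $\zeta\in\mathbb C$.
\item $F(u,\kappa)\le N\log(29+26K/\kappa)$.
\item Let $0\le u<u'\le\kappa/32$, $u+K>0$ and $\theta=(u'-u)/(u'+u+2K)$. For $\lambda\ge1$,
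\[
F(u,\lambda)\le F(u',1)+\frac{N}{u+K}\,\lambda^{\frac12+\frac1{2\theta}} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For nonnegative weights, dropping disjointness requirements gives
\begin{equation}\label{eq:sub}
\mathcal Z_k(w'+w'')\le\mathcal Z_k(w')\mathcal Z_k(w''),\qquad\mathcal Z_k(w)\le\exp\textstyle\sum_Iw(I).
\end{equation}
Part (a) follows from~\eqref{eq:exp} and~\eqref{eq:sub}. For (b), at $h=-\kappa$ the $\phi_i$ are positive and nondecreasing in $i$. So~\eqref{eq:rec} gives $\phi_{i+1}\le\phi_i+2(\beta_i+13)\phi_i$, and $\beta_i\le1+13K/\kappa$.

For (c), put $\tilde\alpha_i=\alpha_i/(1+K\alpha_i)$, $\tilde\beta_i=\beta_i/(1+K\alpha_i)\le1$ and
\[
\Gamma_u(I)=\prod_{r\in I}\big(1-\tilde\alpha_r(u+K)\big)^{-1},\qquad\Gamma_u(\emptyset)=1 .
\]
Then $w_u([i,l])=\tilde\alpha_i\tilde\beta_{i+1}\cdots\tilde\beta_l\,\Gamma_u([i,l])$. Let $\varrho=(u'+K)/(u+K)$ and $Q=\lambda^{1/(\varrho-1)}$. Call $I$ \emph{short} if $\Gamma_u(I)\le Q$, and \emph{long} otherwise. Since
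\[
(u+K)\,w_u([i,l])\le\Gamma_u([i,l])-\Gamma_u([i+1,l]),
\]
telescoping shows that the short intervals ending at a given $l$ have total weight at most $Q/(u+K)$. Bernoulli's inequality gives $\Gamma_{u'}\ge\Gamma_u^\varrho$, so $w_{u'}(I)\ge Q^{\varrho-1}w_u(I)=\lambda w_u(I)$ for long $I$.

Split $\lambda w_u$ into its short and long parts and apply~\eqref{eq:sub}. This yields $F(u,\lambda)\le N\lambda Q/(u+K)+F(u',1)$. Finally, $1+1/(\varrho-1)=\frac12+\frac1{2\theta}$.
\end{proof}

The second ingredient is a Phragm\'en--Lindel\"of estimate. A polynomial that is small on $[1,\kappa/2]$ and large at $-1$ must have a logarithm that grows at least like $\sqrt\lambda$ at $-\lambda$.

\begin{lemma}\label{le:PL}
\begin{enumerate}
\item If $\M(u)\le2\eps$, then $F(u,1)\ge S_0$.
\item If $F(u,1)\ge S\ge2\M(u)$, then $F(u,\lambda)\ge S\sqrt\lambda/6$ for all $\lambda\in[1,\kappa/2]$.
\end{enumerate}
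\end{lemma}

\begin{proof}
Write $\phi=\phi_k(u;\cdot)$. Let $0<\eta\le1$, $1\le x<\rho$ and $1+\rho^2\le\kappa/2$. The function $\log(|\phi(1-z^2)|/\eta)$ is subharmonic and bounded above on the half-disc $\{\operatorname{Re}z>0,\ |z|<\rho\}$. On the arc it is at most $F(u,1+\rho^2)+\log(1/\eta)$, a nonnegative number. At $z=\mathrm iy$ it is at most $\phi(1+y^2)^2/(2e\eta^2)$, because $\log s\le s^2/(2e)$.

Take the half-plane Poisson integral of the latter bound, restricted to $|y|\le\rho$. It is nonnegative, and at $x$ it is at most $x\M(u)/(2e\eta^2)$, since $x/(x^2+y^2)\le x/(1+y^2)$. The harmonic function $\frac2\pi\arg\frac{\rho+\mathrm iz}{\rho-\mathrm iz}$ equals $1$ on the arc and $0$ on the diameter. The maximum principle, which allows the two corners as exceptional points for a function bounded above~\cite[Ch.~3]{Ransford}, gives
\begin{equation}\label{eq:PL}
\log\frac{\phi(1-x^2)}\eta\le\frac{x\M(u)}{2e\eta^2}+\frac4\pi\arctan\Big(\frac x\rho\Big)\Big(F(u,1+\rho^2)+\log\frac1\eta\Big).
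\end{equation}

For (a), choose $x=1$, $\rho=\sqrt3$ and $\eta^2=2\eps$. Then $\phi(0)=1$ and $\frac4\pi\arctan(x/\rho)=\frac23$. As $\log(1/\eps)\ge4$,
\[
4F(u,1)\ge F(u,4)\ge\tfrac14\log\tfrac1{2\eps}-\tfrac3{4e}\ge\tfrac14\log\tfrac1\eps-\tfrac12\ge\tfrac18\log\tfrac1\eps .
\]
Part (b) follows from monotonicity if $\lambda\le9$. Otherwise choose $x=\sqrt2$, $\rho^2=\lambda-1$ and $\eta=1$ in~\eqref{eq:PL}, which gives $F(u,1)\le\M(u)+3F(u,\lambda)/\sqrt\lambda$.
\end{proof}

Together, the two lemmas force $F(\cdot,1)$ to increase with the curvature.

\begin{proposition}\label{pr:amp}
Let $u,u',\theta$ be as in Lemma~\ref{le:F}(c), and let $F(u,1)\ge S\ge2\M(u)$. If
\[
1\le12G\le\min\Big\{\sqrt{\kappa/2},\ \Big(\frac{(u+K)S}{12N}\Big)^{\theta}\Big\},
\]
then $F(u',1)\ge GS$.
\end{proposition}

\begin{proof}
With $\sqrt\lambda=12G$, Lemmas~\ref{le:F}(c) and~\ref{le:PL}(b) give
\[
F(u',1)\ge12G\Big(\frac S6-\frac N{u+K}(12G)^{1/\theta}\Big)\ge GS.\qedhere
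\]
\end{proof}

It remains to realize the integrals $\M(u)$ in finite dimension. Gaussian quadrature~\cite[Sec.~3.4]{Szego} provides $N+1$ nodes in $[1,\kappa/2]$ and positive weights $\omega_r$ that integrate all polynomials of degree at most $2N+1$ exactly against $\omega$ on that interval.

Given levels $\bar u_0<\dots<\bar u_m$ in $[0,\kappa/32]$, define the problem $\mathcal P(N;\bar u_0,\dots,\bar u_m)\in\W$ as follows. For each level $l$ and each node $r$ there is one index $j$, with $u_j=\bar u_l$, with $h_j$ equal to the node, and with $h_jv_j^2=2^{-l-1}\omega_r$. Three further indices have $(u_j,h_j,v_j)=(\kappa/8,1,0)$. For this problem, the conclusion of Proposition~\ref{pr:red}(b) implies
\begin{equation}\label{eq:Ml}
\M(\bar u_l)\le2^{l+1}\eps\qquad(l=0,\dots,m).
\end{equation}

\subsection{Momentum coefficients in $[0,1]$}

We can now prove the main result.

\begin{theorem}\label{th:lower}
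There are absolute constants $c_1,\kappa_1>0$ with the following property. For all $\kappa\ge\kappa_1$ and $\eps\in(0,1/100]$ there are a problem in $\W$ and $t_0>0$ such that, for $0<t<t_0$, every safeguarded $\eps$-run from $X(t)$ with all $\beta_i\le1$ has length at least
\[
c_1\,\frac{\kappa}{\log^2\kappa}\,\log\frac1\eps .
\]
\end{theorem}

\begin{proof}
Set
\[
m=\big\lceil\sqrt{\log\kappa}\,\big\rceil,\qquad
\bar u_l=\frac\kappa{32}\binom{l+4}4\Big/\binom{m+4}4,\qquad
N=\Big\lfloor\frac{\bar u_0S_0}{12e^{25}}\Big\rfloor .
\]
Since $\binom{m+4}4=O(\log^2\kappa)$, it suffices to show that the length exceeds $N$. This is clear if $N=0$. Otherwise consider $\mathcal P(N;\bar u_0,\dots,\bar u_m)$ and suppose that no suitable $t_0$ exists. Proposition~\ref{pr:red}(b) with $K=0$ then yields coefficients satisfying~\eqref{eq:coef} and~\eqref{eq:Ml}.

Put $S_l=S_0e^{l^2+10l}$, so that $S_l\ge2^lS_0\ge2\M(\bar u_l)$. We claim that $F(\bar u_l,1)\ge S_l$ for $l\le m$. For $l=0$ this is Lemma~\ref{le:PL}(a).

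Assume the claim for some $l<m$, and let $G=e^{2l+11}$. Since $\bar u_{l+1}/\bar u_l=(l+5)/(l+1)$, the pair $(\bar u_l,\bar u_{l+1})$ has $\theta=2/(l+3)$. The choice of $N$ gives $\bar u_lS_l/(12N)\ge e^{(l+5)^2}$, and
\[
\theta(l+5)^2\ge2(l+7)\ge\log(12G).
\]
Also $12G\le12e^{2m+9}\le\sqrt{\kappa/2}$ if $\kappa_1$ is large. Proposition~\ref{pr:amp} gives $F(\bar u_{l+1},1)\ge GS_l=S_{l+1}$, which proves the claim.

By Lemma~\ref{le:F}(a) and (b), we conclude that $N\log29\ge S_m\ge\kappa S_0$. This contradicts $N\le e^{-25}\kappa S_0$.
\end{proof}

By~\eqref{eq:ratio}, the theorem applies to GGMM with $\beta_{\max}\le1$, however its other parameters are tuned to the problem. We have not optimized the constants, and the statement should be read as asymptotic in $\kappa$.

\subsection{Larger momentum coefficients}

On $\W$, the Barzilai--Borwein quotient used for $\alpha_{k0}$ in~\cite{LS} is at least $1/\kappa$. Whenever $\alpha_{k0}\ge1/\kappa$, inequality~\eqref{eq:ratio} gives $\beta_k\le\beta_{\max}\kappa\alpha_k$. The next result shows that no fixed $\beta_{\max}$ then yields the exponent $1/2$.

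\begin{theorem}\label{th:B}
Let $\kappa\ge8$, $\eps\in(0,1/100]$, $B\ge1$ and $\gamma=\frac12+\frac1{128B+4}$. There are a problem in $\W$ and $t_0>0$ such that, for $0<t<t_0$, every safeguarded $\eps$-run from $X(t)$ with all $\beta_i\le1+B\kappa\alpha_i$ has length at least
\[
\frac{\kappa^\gamma\log(1/\eps)}{3264\,\log(29+26B)} .
\]
\end{theorem}

\begin{proof}
Let $N=\lfloor S_0\kappa^\gamma/(102\log(29+26B))\rfloor$. As before, we may assume $N\ge1$. If the assertion fails for $\mathcal P(N;0,\kappa/32)$, we obtain~\eqref{eq:coef} and~\eqref{eq:Ml} with $K=B\kappa$, and $F(0,1)\ge S_0$.

The pair $(0,\kappa/32)$ has $\theta=1/(64B+1)$, so $(1-\gamma)\theta=\gamma-\frac12$. Since $KS_0/(12N)\ge\kappa^{1-\gamma}$, Proposition~\ref{pr:amp} applies with $12G=\kappa^{\gamma-1/2}$. Using also monotonicity in $u$, we get $F(\kappa/32,1)\ge\max\{G,1\}S_0\ge2\M(\kappa/32)$. Lemma~\ref{le:PL}(b) now gives
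\[
F(\kappa/32,\kappa/2)\ge\frac{S_0\kappa^\gamma}{72\sqrt2}>N\log(29+26B),
\]
contrary to Lemma~\ref{le:F}(b).
\end{proof}

Under the average-rule, no bound on $\beta_i$ is needed.

\begin{proposition}\label{pr:avg}
For every $\kappa\ge8$ there is a problem in $\W$ on which, for all small $t$, every $\frac14$-run from $X(t)$ with $\alpha_i>0$ that satisfies~\eqref{eq:test} with the average-rule has length at least $cp\kappa/78$.
\end{proposition}

\begin{proof}
Take $d=4$, $h_j=1$, $u=(0,\frac\kappa8,\frac\kappa8,\frac\kappa8)$ and $v=(1,0,0,0)$. The run stays in the initial sublevel set, so $\alpha_i\le13/\kappa$ by Lemmas~\ref{le:growth} and~\ref{le:step}. Hence $\mu_i-\mu_{i+1}\ge\frac{cp\kappa}{26}\|X_{i+1}-X_i\|^2$. Summing and using $\mu_k\ge f(X^*)$, we get
\[
\|X_k-X_0\|^2\le k\sum_{i<k}\|X_{i+1}-X_i\|^2\le\frac{26k}{cp\kappa}\,\Delta(X_0).
\]
On the other hand, $\|X_0-X^*\|\ge\sqrt2\,t$, $\Delta(X_0)=t^2+o(t^2)$, and $\|X_k-X^*\|^2\le\Delta(X_0)/2$ by~\eqref{eq:growth}. Thus $\|X_k-X_0\|^2\ge\Delta(X_0)/3$ for small $t$.
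\end{proof}

\section{Upper Bounds}\label{sec:upper}

\subsection{A matching schedule}

The factor $\log^2\kappa$ in Theorem~\ref{th:lower} can actually be gained on $\W$. The schedule consists of blocks. Each block resets the momentum, builds up velocity with small stepsizes, and then coasts with $\beta_i=1$. On modes with small $h$ it acts as one long gradient step, whose length increases with the curvature. The blocks are sized so that these long steps are jointly stable for every curvature.

\begin{proposition}\label{pr:cycle}
There is an absolute constant $c_0>0$ such that, for all large $\kappa$, some schedule of length $k=O(\kappa/\log^2\kappa)$ with $\alpha_i\in[0,1/\kappa]$, $\beta_i\in\{0,1\}$ and $\beta_0=0$ satisfies
\[
|\phi_k(u;h)|\le1-c_0\qquad\text{for all }u\in[0,\kappa/8],\ h\in[1,\kappa/2].
\]
\end{proposition}

The proof is given in Appendix~\ref{sec:app}.

\begin{theorem}\label{th:upper}
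For all large $\kappa$ and all $\eps\in(0,1/100]$ there is a schedule of length $O(\kappa\log(1/\eps)/\log^2\kappa)$, depending only on $\kappa$ and $\eps$, with $\alpha_i\in(0,1/\kappa]$ and $\beta_i\in\{0,1\}$, that has the following property. On every problem in $\W$, it produces a safeguarded $\eps$-run from $X(t)$ for all small $t$.
\end{theorem}

\begin{proof}
By continuity and compactness, the zero stepsizes in Proposition~\ref{pr:cycle} can be made positive at the cost of halving $c_0$. Since $\beta_0=0$, repeating the schedule $r$ times raises its polynomial to the power $r$. Choose $r=O(\log(1/\eps))$ with $(1-c_0/2)^{2r}<\eps$, and apply Proposition~\ref{pr:red}(a).
\end{proof}

\subsection{Recovering the square-root rate}

Let $\mathcal T(X)$ be any element of $P_D(X-\nabla f(X)/\kappa)$. By Lemma~\ref{le:proj}(c), to first order $\mathcal T$ multiplies the $j$th component of a perturbation $\Psi(\xi)$ of $X^*$ by
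\[
\Lambda_j=1-\frac{h_j}{\kappa-u_j}\in(0,1-1/\kappa].
\]
So PGM needs $O(\kappa\log(1/\eps))$ iterations. Momentum applied to the map $\mathcal T$ as a whole is not amplified, and the classical analysis goes through (compare~\cite{Polyak,LFP,VR1,VR2}).

\begin{proposition}\label{pr:sqrt}
Consider a problem in $\W$, and let $\eps\in(0,1)$ and $k=\lceil\sqrt\kappa\log(5/\eps)\rceil$. For all small $t$, each of the following methods, started at rest at $X(t)$, returns $X\in D$ with $\Delta(X)\le\eps\Delta(X(t))$.
\begin{enumerate}
\item Momentum after the projection: $Z_{i+1}=\mathcal T(Z_i)+\beta(Z_i-Z_{i-1})$ with $\beta=(1-\kappa^{-1/2})^2$ and output $\mathcal T(Z_k)$.
\item Nesterov-type extrapolation: $X_{i+1}=\mathcal T(X_i+\beta(X_i-X_{i-1}))$ with $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and output $X_k$.
\item Iteration~\eqref{eq:iter} with suitable $\alpha_i\in(0,1/\kappa]$ and $\beta_i\ge0$, and output $X_{2k}$.
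\end{enumerate}
\end{proposition}

\begin{proof}
In (a) and (b), as $t\to0$, the $j$th component of the rescaled error tends to $v_j\xi_i$, where
\[
\xi_{i+1}=2\rho\cos\psi\;\xi_i-\rho^2\xi_{i-1},\qquad\xi_{-1}=\xi_0=1 .
\]
In (a), $\rho=\sqrt\beta$ and $\cos\psi=(\Lambda_j+\beta)/(2\rho)$. In (b), $\rho=\sqrt{\beta\Lambda_j}$ and $\cos\psi=\sqrt{\Lambda_j/(1-1/\kappa)}$. In both cases $0<\rho\le1-\kappa^{-1/2}$ and $\psi\in[0,\pi/2]$. The solution, extended by continuity to $\psi=0$, is
\[
\xi_k=\rho^k\Big(\frac{\cos((k+\frac12)\psi)}{\cos(\psi/2)}+(1-\rho)\frac{\sin k\psi}{\sin\psi}\Big).
\]
With $s=k(1-\rho)$, this gives $|\xi_k|\le e^{-s}(\sqrt2+s)\le2e^{-s/2}$. Hence $\xi_k^2\le4\eps/5$, and~\eqref{eq:gap} concludes.

For (c), take $\beta$ as in (a) and alternate the coefficient pairs $(\eta/\kappa,\eta\beta)$ and $(\eta/\kappa,1/\eta)$. Let $\phi$ and $s$ denote the current value and the last increment in~\eqref{eq:rec}. As $\eta\to0$, two steps map $(\phi,s)$ to $(\phi+s',s')$ with $s'=\beta s-h\phi/\kappa$. This is the recursion of (a) with $\Lambda_j$ replaced by $1-h/\kappa$. So $\phi_{2k}(u_j;h_j)^2<\eps$ for small $\eta$, and Proposition~\ref{pr:red}(a) applies.
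\end{proof}

Part (c) shows that Theorems~\ref{th:lower} and~\ref{th:B} need some upper bound on $\beta_i$.

\section{Conclusions}\label{sec:concl}

Under a rank constraint, the position of the momentum term changes the local worst-case complexity. On the class $\W$, a safeguarded method with momentum in $[0,1]$ before the projection can improve on the order $\kappa$ of PGM by a factor of order $\log^2\kappa$, and by no more. Momentum after the projection reaches order $\sqrt\kappa$. The stationarity theory of~\cite{LS} therefore cannot be supplemented, for $\beta_{\max}\le1$, by a general accelerated local rate. The obstruction needs a nonzero gradient at the solution, and as a worst-case statement it does not conflict with the reported experiments.

Two questions remain. Our matching schedule uses the fact that curvature and Hessian are simultaneously diagonal on $\W$, and general problems might force order $\kappa$. We also do not know the best exponent in Theorem~\ref{th:B}.

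\appendix
\section{Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Proposition~\ref{pr:cycle}]
We first fix a large absolute integer $j_0$, and then take $\kappa$ large. Write $H=h/\kappa$ and $\nu=u/\kappa\in[0,1/8]$. All estimates are uniform in $u$ and $h$.

\medskip\noindent\emph{The schedule.} Put
\[
s_0=\log j_0,\quad\ell=\tfrac1{100}\log\kappa,\quad q=\ell^2,\quad J=\lfloor\kappa^{1/10}\rfloor,\quad m=\lceil\kappa^{1/5}\rceil .
\]
Let $g(s)=s^{-1}e^{-8/\sqrt s}$, so that $-g'(s)=s^{-2}e^{-8/\sqrt s}(1-4/\sqrt s)$. Both $g$ and $|g'|$ are decreasing for large $s$. Define
\[
R(s)=\begin{cases}q\,g(s),&s_0\le s\le\ell,\\ \max\{3,\ R(\ell)-(s-\ell)\},&s>\ell.\end{cases}
\]
Then $R$ is continuous and nonincreasing, $3\le R\le q$, and $R(s)=3$ for $s\ge2\ell$.

For $j=j_0,\dots,J$, block $j$ consists of $m$ steps with $\alpha=R(\log j)/(m\kappa)$, followed by $n_j=\lceil\kappa/(qj\log^2j)\rceil$ steps with $\alpha=0$. Its first step has $\beta=0$ and all its other steps have $\beta=1$. After the last block come $\lceil3\kappa/q\rceil$ steps with $(\alpha,\beta)=(1/\kappa,0)$. The total length is $O(\kappa/q)$, and $n_j\ge\kappa^{4/5}$.

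Let $P_j$ be the polynomial of block $j$, evaluated at $(u,h)$. Each final step contributes the factor $1-H/(1-\nu)\in[0,e^{-H}]$, so
\begin{equation}\label{eq:A0}
|\phi_k(u;h)|\le e^{-3h/q}\prod_{j=j_0}^J|P_j| .
\end{equation}

\medskip\noindent\emph{Step 1: the range $h>\kappa^{1/2}$.} By~\eqref{eq:exp}, $|P_j|$ is at most the value of the block polynomial at $-h$. There, each of the first $m$ steps multiplies the value by at most $3$, and the remaining steps together multiply it by at most $n_j+1$. Thus $\sum_j\log|P_j|\le O(\kappa^{3/10})$, and~\eqref{eq:A0} is at most $1/2$.

\medskip\noindent\emph{Step 2: a block acts as one long step.} From now on $h\le\kappa^{1/2}$. Define
\[
V(s)=\int_0^{R(s)}e^{\nu x}\,dx,\qquad T(s)=\frac\kappa q\,e^{-s}s^{-2}V(s).
\]
We claim that
\begin{equation}\label{eq:A1}
P_j=1-\tau_j,\qquad\tau_j=H\,T(\log j)\big(1+O(\kappa^{-1/6})\big).
\end{equation}
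Number the steps of the block from $0$, write $R=R(\log j)$, and let $l<m$. By~\eqref{eq:exp}, $\phi_{l+1}-\phi_l$ is the sum over the families whose last interval ends at $l$. Each interval $I$ contributes the factor $-hw_u(I)=-H\frac Rm(1-\nu R/m)^{-|I|}$. The families with one interval contribute $-HV_l$ in total, where
\[
V_l=\frac Rm\sum_{r=1}^{l+1}(1-\nu R/m)^{-r}.
\]
There are at most $m^{2(r-1)}$ families with $r$ intervals and a given leftmost point $i$. Each contributes at most $(HR/m)^{r-1}hw_u([i,l])$ in absolute value. Since $HRm\to0$, it follows that $\phi_{l+1}-\phi_l=-HV_l(1+O(HRm))$.

The last $n_j$ steps repeat the increment $\phi_m-\phi_{m-1}$, and $V_l\le V_{m-1}$. Hence
\[
P_j=1-Hn_jV_{m-1}\big(1+O(HRm+m/n_j)\big).
\]
For $r\le m$ and $x\in[(r-1)R/m,rR/m]$ we have $(1-\nu R/m)^{-r}=e^{\nu x+O(R^2/m)}$. So $V_{m-1}=V(\log j)(1+O(R^2/m))$, and~\eqref{eq:A1} follows.

If $j\ge\kappa^{1/50}$, then $R=3$ and $V\le3e^{3/8}$, which gives
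\begin{equation}\label{eq:A2}
\tau_j\le\frac{5h}{qj\log^2j}.
\end{equation}

\medskip\noindent\emph{Step 3: the range $\kappa^{1/40}\le h\le\kappa^{1/2}$.} Since $V\le qe^q$, we always have $\log(1+\tau_j)=O(\log^2\kappa)$. Using this for $j<\kappa^{1/50}$ and~\eqref{eq:A2} otherwise, we get
\[
\sum_j\log|P_j|\le O(\kappa^{1/50}\log^2\kappa)+h/q .
\]
Again~\eqref{eq:A0} is at most $1/2$.

\medskip\noindent\emph{Step 4: the decay of $\tau_j$ for $1\le h<\kappa^{1/40}$.} Since $e^{\nu R}=1+\nu V$, we have $-(\log T)'=1+2/s+|R'|(\nu+1/V)$ away from the corners of $R$. As $V\ge R$,
\begin{equation}\label{eq:A3}
1\le-(\log T)'(s)\le\begin{cases}1+3/s+\nu q|g'(s)|,&s<\ell,\\ 3/2,&s>\ell.\end{cases}
\end{equation}
Consecutive values of $\log j$ differ by at least $1/(2J)$, which dominates the error in~\eqref{eq:A1}. So $\tau_j$ is decreasing in $j$. If $\tau_{j_0}<1$, then all $P_j$ lie in $(0,1)$ and
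\[
\prod_jP_j\le1-\tau_{j_0}\le1-\frac{g(s_0)}{2j_0s_0^2},
\]
as required.

Otherwise, let $b$ be the last index with $\tau_b\ge1$. By~\eqref{eq:A2}, $b<\kappa^{1/40}$. Put $a=b+1$, $\sigma=\log a$ and $\delta=\sigma^{-1/2}$. Since $\sigma\ge s_0$, the choice of $j_0$ makes $\sigma$ as large as we need. We claim that
\begin{equation}\label{eq:A4}
z:=\nu q\,g(\sigma)\le\sigma+5\log\sigma,\qquad\text{and hence}\qquad\nu q\le3\sigma^2 .
\end{equation}
This is clear if $\nu=0$. If $\sigma\ge\ell$, then $z\le\ell^2/\sigma\le\sigma$. In the remaining case, $\tau_a<1$ and $H\ge1/\kappa$ give
\[
2\kappa\ge T(\sigma)=\kappa e^{-\sigma}\sigma^{-2}g(\sigma)\,\frac{e^z-1}z .
\]
Thus $(e^z-1)/z\le4\sigma^3e^\sigma$. The left side increases with $z$ and exceeds the right side at $z=\sigma+5\log\sigma$, which proves~\eqref{eq:A4}.

For $s\ge\sigma-\sqrt\sigma$, monotonicity of $|g'|$ and~\eqref{eq:A4} give
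\[
\nu q|g'(s)|\le\Big(1+\frac{5\log\sigma}\sigma\Big)\frac{1-4\delta}{(1-\delta)^2}=1-2\delta+o(\delta)\qquad(\sigma\to\infty).
\]
By~\eqref{eq:A3}, $-(\log T)'\le2-\frac32\delta$ for $s\ge\max\{s_0,\sigma-\sqrt\sigma\}$. The margin $\delta/(4J)$ still dominates the error in~\eqref{eq:A1}. Therefore
\begin{equation}\label{eq:A5}
j^{2-\delta}\tau_j\ \text{ is increasing for }\ \max\{j_0,ae^{-\sqrt\sigma}\}\le j\le J .
\end{equation}

\medskip\noindent\emph{Step 5: the product.} We bound the factors in three groups.
\begin{itemize}
\item Let $j<ae^{-\sqrt\sigma}$. We have $V(\log j)\le qe^{3\sigma^2}$ by~\eqref{eq:A4}, and $V(\sigma)\ge R(\sigma)\ge q/\sigma^2$. So $1\le\tau_j\le\tau_j/\tau_a\le2\sigma^4e^{\sigma+3\sigma^2}\le e^{4\sigma^2}$. In particular, $|P_j|\le e^{4\sigma^2}(a^2/j^2-1)$.
\item For the other $j\le b$, \eqref{eq:A5} and $\tau_a<1$ give $1\le\tau_j\le a^2/j^2$. So $|P_j|\le a^2/j^2-1$.
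\item For $j>b$, \eqref{eq:A5} and $\tau_b\ge1$ give $(b/j)^{2-\delta}\le\tau_j<1$. So $0<P_j\le1-b^2/j^2$. If moreover $2b\le j\le3b$, then $\tau_j\ge b^2/j^2+\delta/14$, and $P_j\le e^{-\delta/14}(1-b^2/j^2)$. Note that $3b\le J$.
\end{itemize}
For $r\le b$ we have $\prod_{j=1}^r(a^2/j^2-1)=\binom br\binom{a+r}r\ge1$. Therefore
\[
\prod_{j=j_0}^b\Big(\frac{a^2}{j^2}-1\Big)\le\binom{2b+1}b\le2\binom{2b}b .
\]
Since $b^2/J\to0$ as $\kappa\to\infty$, we also have
\[
\prod_{j=b+1}^J\Big(1-\frac{b^2}{j^2}\Big)=\binom{2b}b^{-1}\prod_{r=1}^b\frac{J+r}{J-b+r}\le2\binom{2b}b^{-1}.
\]
Altogether,
\[
\prod_{j=j_0}^J|P_j|\le4\exp\Big(4\sigma^2ae^{-\sqrt\sigma}-\frac{a-1}{14\sqrt\sigma}\Big).
\]
As $a=e^\sigma$, this is at most $1/2$ once $j_0$ is large enough. The proposition follows with $c_0=\min\{1/2,\ g(s_0)/(2j_0s_0^2)\}$.
\end{proof}

\end{document}
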